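\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsthm, amsmath, amsfonts, amssymb, enumerate, mathtools}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Fixed-Time Regulator Design for a Linearized Congested Traffic Model with Unknown App-Routing Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider ramp metering for the Aw-Rascle-Zhang (ARZ) model, linearized about a congested equilibrium, when navigation apps feed a weighted integral of the traffic state back to the inlet. Chen, Yu and Krstic stabilized this model exponentially in $H^1$, assuming that the routing gain is known and acts on only one of the two characteristic variables. We remove both assumptions. Let $T_*$ be the round-trip time of the traffic waves. For each $T>2T_*$ we construct a $T$-periodic full-state controller with memory, which uses the road parameters but no information on the gains, not even a bound. In the absence of disturbances, and for every square-integrable gain of the earlier form, it brings the state exactly to equilibrium by time $T$, with an $H^1$ bound proportional to the initial state. For gains acting on both variables the same holds under a spectral condition, and the controller exponentially stabilizes every plant that can be stabilized at all. No deterministic causal controller can guarantee settling in a time less than $2T_*$, even if the gain is known up to an arbitrarily small smooth perturbation. Not knowing the gain therefore doubles the infimal settling time. Finally, if the gains lie in a known compact set on which the spectral condition holds, a variant of the controller is input-to-state stable with respect to $H^1$ routing disturbances, at every exponential rate.
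\end{abstract}

\section{Introduction}

Boundary control of continuum traffic models offers a way to damp stop-and-go waves with the ramp meters already installed on highways. The usual model for these waves is the second-order system of Aw and Rascle \cite{aw} and Zhang \cite{zhang}. In congestion, its linearization consists of two transport equations running in opposite directions, for which Yu and Krstic \cite{yu} designed ramp metering controllers.

Navigation apps add a second feedback loop, since they send vehicles toward or away from a road according to the conditions along it. Chen, Yu and Krstic \cite{chen} modeled this effect by an integral term in the inlet boundary condition. Their main result, \cite[Theorem 2]{chen}, is a backstepping controller that makes the linearized model exponentially stable in $H^1$. The controller is computed from the routing gain, and the app is assumed to respond only to the characteristic variable that travels downstream. Routing algorithms are proprietary, and the conclusion of \cite{chen} raises the problem of identifying the gain online while keeping $H^1$ bounds. We solve that problem here and determine how much time the missing information costs.

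For known coefficients, the theory is well developed. Linear $2\times2$ systems with local couplings can be stabilized in finite time \cite{cvkb}, and the minimal time is known \cite{huolive}. For scalar equations with non-local terms, Coron, Hu and Olive \cite{cho} relate finite-time stabilization to controllability. Braun, Auriol and Brivadis \cite{corona,braun} recently obtained exponential stabilization of general integral difference equations and hyperbolic balance laws under a spectral condition and a stability assumption on the principal part.

For unknown functional coefficients, the closest work is adaptive backstepping, developed for non-local hyperbolic equations by Bernard and Krstic \cite{bernard}; see also the monograph \cite{anfinsen}, and \cite{krstic26} for nonlinear Volterra plants. Such designs typically use a known bound on the coefficients and give regulation as $t\to\infty$. Switching controllers \cite{logemann} need little prior information, but their conclusion is also asymptotic. The batch least-squares identifier of \cite{kkc}, used for hyperbolic plants in \cite{wang} among others, finds finitely many unknown constants in finite time and gives exponential regulation. We are not aware of an earlier result that gives a plant-independent settling time for a hyperbolic system with an unknown functional coefficient, or that determines the best such time.

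We treat the linearized model with known road parameters, full-state measurement, and unknown $L^2$ routing gains on both characteristic variables. Let $T_*$ be the round-trip time of the waves and let $T>2T_*$. Theorem \ref{thm:main} gives one controller that, without disturbances, settles by time $T$ for all gains of the form considered in \cite{chen}. For general gains it makes the $H^1$ norm at the times $T,2T,\dots$ as small as any input chosen with knowledge of the gains could. Theorem \ref{thm:lower} shows that the threshold $2T_*$ cannot be lowered. Theorem \ref{thm:iss} gives robustness to routing disturbances when the gains lie in a known compact set of plants without uncontrollable modes. Unlike the feedback in \cite{chen}, our controller is nonlinear, periodic in time, and stores past measurements.

The controller alternates between probing and steering, and it uses batch least squares in the spirit of \cite{kkc}. The main step is to show that a single experiment, slightly longer than $T_*$, spans every state that the plant can reach afterwards. This is an analogue of the fundamental lemma of Willems et al.\ \cite{willems}; see \cite{yuetal} for uncontrollable plants and \cite{lopez} for an infinite-dimensional version. Reading a coefficient off an impulse response is a classical idea. Here an impulse is not admissible, because the solution must stay in $H^1$, and the initial state can be as rough as any admissible probe. We therefore shape the spectrum of the probe to dominate that of the initial state. The analysis uses H\"ormander's temperate weights \cite[Ch.~10]{hormander} and the compactness-uniqueness method \cite{blr,duprez}.

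\section{Modeling}

\subsection{Aw-Rascle-Zhang traffic model}
On a road segment $(0,L)$, the density $\bar\rho$ and the velocity $\bar v$ obey
\begin{align*}
\partial_t\bar\rho+\partial_x(\bar\rho\bar v)=0,\qquad
\partial_t\bar v+\big(\bar v-\bar\rho p'(\bar\rho)\big)\partial_x\bar v=\frac{v_f-p(\bar\rho)-\bar v}{\tau_r},
\end{align*}
with traffic pressure $p$, free-flow speed $v_f$ and relaxation time $\tau_r$. A constant equilibrium $(\rho^*,v^*)$ is congested if $\lambda:=v^*$ and $\mu:=\rho^*p'(\rho^*)-v^*$ are both positive. These are the speeds of the downstream and upstream waves. We write
\begin{align*}
h=L/\lambda,\qquad D=L/\mu,\qquad T_*=h+D.
\end{align*}

\subsection{Linear ARZ with unknown routing}
After linearization, diagonalization and rescaling \cite{yu,chen}, the model reads
\begin{align}
\partial_tw&=-\lambda\partial_xw, &
w(0,t)&=k_1v(0,t)+\int_0^L\big(a(x)w(x,t)+b(x)v(x,t)\big)dx+d(t),\label{eq:w}\\
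\partial_tv&=\mu\partial_xv+c(x)w, &
v(L,t)&=k_2w(L,t)+U(t).\label{eq:v}
\end{align}
Here $U$ is the ramp metering input, and $v$ is proportional to the velocity deviation. For the ARZ model $c(x)=-\tau_r^{-1}e^{-x/(\tau_r\lambda)}$. We only use that $c\in C^1([0,L])$, $k_1\ne0$ and $k_2\in\R$, and that these and $L,\lambda,\mu$ are known. The routing gain $\theta=(a,b)$ is unknown, and $d$ is a routing disturbance. The model of \cite{chen} is the case $b=0$, $d=0$. The gain $b$ lets the app respond to speed.

Let $X=(w,v)$, let $\cL=L^2(0,L)^2$ with inner product $\ip{\cdot}{\cdot}$, and let $\cH=H^1(0,L)^2$. For $\theta\in\cL$ and $X\in\cH$ put
\begin{align*}
AX=(-\lambda w',\ \mu v'+cw),\qquad B_\theta X=w(0)-k_1v(0)-\ip{\theta}{X},\qquad \cH_\theta=\ker B_\theta .
\end{align*}
Since $B_\theta$ is unbounded for the $L^2$ norm, $\cH_\theta$ is dense in $\cL$. As in \cite{chen}, a dynamic extension takes care of compatibility at the outlet. We set
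\begin{align}
U(t)=u(t)-k_2w(L,t),\qquad \dot u=z,\qquad u(0)=v_0(L),\label{eq:ext}
\end{align}
and regard $z\in L^2_{\rm loc}$ as the input. The plant becomes
\begin{align}
\dot X=AX,\qquad B_\theta X(t)=d(t),\qquad v(L,t)=u(t),\qquad X(0)=X_0=(w_0,v_0).\label{eq:plant}
\end{align}
Solutions are understood to be continuous in $\cH$ and continuously differentiable in $\cL$.

When $b\neq 0$, some modes may be out of reach of the ramp. Let $\Sigma_\theta$ be the set of $s\in\mathbb C$ for which $B_\theta$ vanishes on the two-dimensional space $\ker(A-s)$. This space is spanned by $(0,e^{sx/\mu})$ and $(e^{-sx/\lambda},V_s)$, where $V_s(x)=-\mu^{-1}\int_0^xe^{s(x-\xi)/\mu-s\xi/\lambda}c(\xi)d\xi$. Thus $s\in\Sigma_\theta$ if and only if
\begin{align}
k_1+\int_0^Lb(x)e^{sx/\mu}dx=0\quad\text{and}\quad\int_0^L\big(a(x)e^{-sx/\lambda}+b(x)V_s(x)\big)dx=1.\label{eq:sigma}
\end{align}
In particular, \emph{$\Sigma_\theta$ is empty whenever $b=0$}. Lemma \ref{lem:reach} shows that it is always finite. We put $\gamma_\theta=-\max\{\operatorname{Re}s:s\in\Sigma_\theta\}$, with $\gamma_\theta=+\infty$ if $\Sigma_\theta=\emptyset$.

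\subsection{Well-posedness of linear ARZ with routing feedback}
Let $y(t)=w(0,t)$. Integration along characteristics gives
\begin{align}
w(x,t)&=y(t-x/\lambda),\label{eq:repw}\\
v(x,t)&=u\Big(t-\frac{L-x}{\mu}\Big)+\frac1\mu\int_x^Lc(\xi)\,y\Big(t-\frac{\xi-x}{\mu}-\frac\xi\lambda\Big)d\xi
=u\Big(t-\frac{L-x}{\mu}\Big)+\int_0^{T_*}K(x,s)y(t-s)ds,\label{eq:repv}
\end{align}
where the bounded kernel $K$ comes from a change of variable and does not involve $\theta$. To make these formulas valid for all $t\geq0$, we extend $y$ and $u$ to negative times. On $[-T_*,0]$ we use $y_0(t)=w_0(\min\{-\lambda t,L\})$. On $[-D,0]$ we use the function $u_0$ for which \eqref{eq:repv} holds at $t=0$. The map $X_0\mapsto(y_0,u_0)$ is linear, bounded in $H^1$, and independent of $\theta$. Also $y_0(0)=w_0(0)$ and $u_0(0)=v_0(L)$.

For $f=(f_1,f_2)\in\cL$ define
\begin{align*}
\alpha_f(s)=\lambda f_1(\lambda s)\ \text{ on }[0,h],\qquad
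\beta_f(s)=\mu f_2(L-\mu s)\ \text{ on }[0,D],\qquad
\kappa_f(s)=\int_0^Lf_2(x)K(x,s)dx\ \text{ on }[0,T_*],
\end{align*}
each extended by zero. Then
\begin{align}
\ip{f}{X(t)}=(\beta_f*u)(t)+\big((\alpha_f+\kappa_f)*y\big)(t),\qquad t\ge0,\label{eq:pair}
\end{align}
and the inlet condition becomes the Volterra equation
\begin{align}
y=k_1u(\cdot-D)+\beta_\theta*u+g_\theta*y+d\quad\text{on }[0,\infty),\qquad g_\theta:=\alpha_\theta+\kappa_\theta+k_1K(0,\cdot).\label{eq:volt}
\end{align}

\begin{lemma}[Energy estimates]\label{lem:wp}
Let $\theta\in\cL$, $z\in L^2_{\rm loc}([0,\infty))$, $d\in H^1_{\rm loc}([0,\infty))$, and $X_0\in\cH$ with $B_\theta X_0=d(0)$. Then \eqref{eq:plant} has a unique solution, $y\in H^1_{\rm loc}([-T_*,\infty))$, and for $0\le t\le\tau$,
\begin{align}
\norm{X(t)}_{H^1}&\le C\big(\norm{X_0}_{H^1}+\norm z_{L^2(0,\tau)}+\norm d_{H^1(0,\tau)}\big),\label{eq:h1}\\
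\norm{X(t)}_{L^2}&\le C\big(\norm{X_0}_{L^2}+\norm u_{L^2(0,\tau)}+\norm d_{L^2(0,\tau)}\big).\label{eq:l2}
\end{align}
The constant depends only on $\tau$, the road parameters, and an upper bound for $\norm\theta_{L^2}$.
\end{lemma}

\begin{proof}
For large $\sigma$ we have $\norm{e^{-\sigma\cdot}g_\theta}_{L^1}\le(2\sigma)^{-1/2}\norm{g_\theta}_{L^2}\le1/2$. Hence the resolvent kernel $R_\theta=\sum_{k\ge1}g_\theta^{*k}$ converges in $L^2(0,\tau)$, with a bound of the stated kind. Use it to solve the differentiated form of \eqref{eq:volt} for $\dot y\in L^2(0,\tau)$, and integrate from $y(0)=w_0(0)$. The two sides of \eqref{eq:volt} then have the same derivative, and they agree at $t=0$ because $B_\theta X_0=d(0)$. Formulas \eqref{eq:repw}, \eqref{eq:repv} define a solution satisfying \eqref{eq:h1}.

For any solution and $N=3\lambda k_1^2/\mu$, integration by parts gives
\begin{align*}
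\frac{d}{dt}\int_0^L(w^2+Nv^2)dx\le3\lambda\big(\ip\theta X^2+d^2\big)+N\mu u^2+2N\int_0^Lcwv\,dx .
\end{align*}
Gronwall's inequality yields \eqref{eq:l2} and uniqueness.
\end{proof}

When $d=0$ we write the solution as $X(t)=S_\theta(t)X_0+\Phi_\theta(t)z$. Here $S_\theta$ is a strongly continuous semigroup on $\cH_\theta$, and $\Phi_\theta(t):L^2(0,t)\to\cH_\theta$ is bounded.

\section{Feedback design for linearized system}\label{sec:design}

Fix $T>2T_*$ and put
\begin{align*}
\eta=(T-2T_*)/6,\qquad T_1=T_*+5\eta,\qquad T_2=T-T_1=T_*+\eta .
\end{align*}
Let $\Theta$ be the set of gains considered possible. We take either $\Theta=\cL$, in which case we assume $d=0$, or a compact subset of $\cL$. The controller repeats the same three steps on each interval $[jT,(j+1)T]$, with $X(jT)$ as the initial state. We describe the interval $[0,T]$.

\emph{Step 1: probing.} We use the Fourier transform $\mathcal F\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$. Fix a nonzero real even $\varphi\in C_c^\infty(-\eta/2,\eta/2)$ with $\mathcal F\varphi\ge0$, for instance the autocorrelation of a bump function. Extend the derivatives $\dot y_0$ and $\dot u_0$ by zero to $\R$. With $W(\omega)=(1+|\omega|)^{-3/2}$ and a number $\nu\ge0$, define $m\ge0$ by
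\begin{align}
m(\omega)^2=\nu^2W(\omega)+\int_\R\big(|\mathcal F\dot y_0(\sigma)|^2+|\mathcal F\dot u_0(\sigma)|^2\big)W(\omega-\sigma)d\sigma.\label{eq:m}
\end{align}
This function is even, and it is in $L^2(\R)$ because $W$ is integrable. The \emph{probe of $(X_0,\nu)$} is
\begin{align}
z(t)=\Gamma\,\big(\varphi\cdot\mathcal F^{-1}m\big)(t-5\eta/2).\label{eq:probe}
\end{align}
The amplitude $\Gamma$ is fixed once and for all with $\Gamma\ge\Gamma_0$, where $\Gamma_0$ is given in \eqref{eq:gamma0} and depends only on the road parameters, $\eta$ and $\varphi$. The probe is real, is supported in $[2\eta,3\eta]$, and satisfies
\begin{align}
\norm z_{L^2}\le C\big(\nu+\norm{X_0}_{H^1}\big).\label{eq:probebd}
\end{align}
On $[0,T_1]$ the controller applies the probe with $\nu=\norm{X_0}_{H^1}$.

\emph{Step 2: estimation.} At time $T_1$, choose
\begin{align}
\hat\theta\in\operatorname*{argmin}_{\vartheta\in\Theta}\int_0^{T_1}\big|w(0,t)-k_1v(0,t)-\ip{\vartheta}{X(t)}\big|^2dt.\label{eq:ls}
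\end{align}
If $\Theta=\cL$, the minimum is zero and the minimizers form a closed affine space containing $\theta$. We take the one of least norm and put $\hat X_1=X(T_1)$.

If $\Theta$ is compact, we take any minimizer. We fix in advance $Z=(\zeta,0)\in\cH$ with $\zeta(0)=1$ and $\norm\zeta_{L^2}$ so small that $B_\vartheta Z\ge1/2$ for all $\vartheta\in\Theta$, and put
\begin{align*}
\hat X_1=X(T_1)-\frac{B_{\hat\theta}X(T_1)}{B_{\hat\theta}Z}\,Z .
\end{align*}
In both cases $\hat X_1\in\cH_{\hat\theta}$, and $\hat X_1$ has the same second component as $X(T_1)$.

\emph{Step 3: steering.} On $[T_1,T]$ apply
\begin{align}
z(T_1+\cdot)=-\Phi_{\hat\theta}(T_2)^\dagger\,S_{\hat\theta}(T_2)\hat X_1,\label{eq:steer}
\end{align}
where $\dagger$ denotes the Moore-Penrose inverse. It is bounded because $\Phi_{\hat\theta}(T_2)$ has closed range (Lemma \ref{lem:reach}). Among the inputs that minimize the $H^1$ norm of the final state of the estimated model, \eqref{eq:steer} is the one of least $L^2$ norm.

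The ramp metering input is recovered from \eqref{eq:ext}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $T>2T_*$, $\Theta=\cL$ and $d=0$. For every $\theta=(a,b)\in\cL$ and $X_0\in\cH_\theta$, the closed loop has a unique solution on $[0,\infty)$, with the following properties.
\begin{enumerate}[(i)]
\item If $\Sigma_\theta=\emptyset$, and in particular if $b=0$, then $X(t)=0$ and $U(t)=0$ for all $t\ge T$. If also $X_0\ne0$, the estimate made at time $T_1$ is exact: $\hat\theta=\theta$.
\item For every real $\gamma<\gamma_\theta$ there is $M$, depending on $\theta$ and $\gamma$ but not on $X_0$, such that
\begin{align}
\norm{X(t)}_{H^1}\le Me^{-\gamma t}\norm{X_0}_{H^1},\qquad t\ge0.\label{eq:main}
\end{align}
\item For each integer $j\ge1$, no input gives a smaller value of $\norm{X(jT)}_{H^1}$. If $\gamma_\theta\le0$, there is an initial state from which no input achieves $X(t)\to0$.
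\end{enumerate}
\end{theorem}

For $b=0$, inequality \eqref{eq:main} is the estimate of \cite[Theorem 2]{chen}, now for every rate $\gamma$ and every $a\in L^2(0,L)$ with one controller. Whenever $\gamma_\theta>0$, the embedding $H^1\subset L^\infty$ shows that the pointwise constraints on flow and velocity in \cite{chen} hold for all time if $\norm{X_0}_{H^1}$ is below a threshold depending on $\theta$.

To state the converse, let $b=0$ and $d=0$, and fix $X_0$ and a set $\mathcal A$ of gains $a$. A \emph{causal strategy} is a family $(X_a)_{a\in\mathcal A}$, where $X_a$ solves the plant with gain $a$ from $X_0$ for some input, with the following property: whenever $X_a$ also satisfies the inlet condition of a gain $a'\in\mathcal A$ on $[0,t]$, we have $X_{a'}=X_a$ on $[0,t]$. Every deterministic controller that reads only the state history, and has unique closed-loop solutions, generates a causal strategy.

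\begin{theorem}\label{thm:lower}
Let $T<2T_*$, $a_0\in L^2(0,L)$, $\varepsilon>0$, and $\mathcal A=\{a_0+\tilde a:\tilde a\in C_c^\infty(0,L),\ \norm{\tilde a}_{L^\infty}\le\varepsilon\}$. There is a smooth initial state, compatible with every $a\in\mathcal A$, for which no causal strategy achieves $X_a(t)=0$ for all $t\ge T$ and all $a\in\mathcal A$.
\end{theorem}

For a known gain $a$ the corresponding threshold is $T_*$; see the remark in Section \ref{sec:lower}.

With $\Theta=\cL$, Step 2 inverts a compact operator, and we make no robustness claim for it. A compact prior set, such as $\{(a,0):\norm a_{H^1}\le N\}$ with any $N$, gives robustness with no loss in settling time.

\begin{theorem}\label{thm:iss}
Let $T>2T_*$, and let $\Theta\subset\cL$ be compact with $\Sigma_\vartheta=\emptyset$ for all $\vartheta\in\Theta$. For every $\gamma>0$ there is $M$ such that, for all $\theta\in\Theta$, $d\in H^1_{\rm loc}([0,\infty))$ and $X_0\in\cH$ with $B_\theta X_0=d(0)$, the closed-loop solution satisfies
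\begin{align}
\norm{X(t)}_{H^1}\le Me^{-\gamma t}\norm{X_0}_{H^1}+M\sum_{0\le j\le t/T}e^{-\gamma(t-jT)}\norm d_{H^1(jT,(j+1)T)}.\label{eq:iss}
\end{align}
If $d=0$, then $X(t)=0$ for all $t\ge T$.
\end{theorem}

\section{Closed-loop stability in $H^1$}

Theorems \ref{thm:main} and \ref{thm:iss} rest on two lemmas. The first describes what can be done when $\theta$ is known. It is a Fattorini-Hautus test, obtained by a compact perturbation argument of the type used in \cite{cho,duprez}.

\begin{lemma}\label{lem:reach}
Let $\theta\in\cL$ and $d=0$. The range $\cR$ of $\Phi_\theta(\tau)$ is the same for all $\tau>T_*$. It is closed and has finite codimension in $\cH_\theta$. Let $\pi:\cH_\theta\to\cH_\theta/\cR$ be the quotient map. There is a linear map $G$ on the quotient, with spectrum $\Sigma_\theta$, such that every solution satisfies
\begin{align}
\pi X(t)=e^{tG}\pi X_0 .\label{eq:quot}
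\end{align}
In particular $\Sigma_\theta$ is finite, and it is empty if and only if $\cR=\cH_\theta$.
\end{lemma}

\begin{proof}
Let $\cR_\tau$ be the range of $\Phi_\theta(\tau)$. These spaces increase with $\tau$, and
\begin{align}
\cR_{\tau+\sigma}=S_\theta(\sigma)\cR_\tau+\cR_\sigma.\label{eq:ranges}
\end{align}
For $X_0=0$, equation \eqref{eq:volt} shows that $\dot y-k_1z(\cdot-D)$ is the convolution of $z$ with a locally square-integrable kernel. By \eqref{eq:repw} and \eqref{eq:repv}, the map $z\mapsto\partial_xX(T_*)$ from $L^2(0,T_*)$ to $\cL$ is therefore a compact perturbation of the isomorphism
\begin{align*}
z\mapsto\big(-k_1\lambda^{-1}z(h-x/\lambda),\ \mu^{-1}z(h+x/\mu)\big).
\end{align*}
So its range has finite codimension. The kernel of $\partial_x$ on $\cH$ is two-dimensional, and hence $\cR_\tau$ has finite codimension for all $\tau\ge T_*$. An operator range of finite codimension is closed.

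The codimension is a bounded nonincreasing integer function of $\tau\ge T_*$, so $\cR_\tau$ is constant on some interval $(T_*,T_*+\delta)$. If $\cR_{\tau+\sigma}=\cR_\tau$, then \eqref{eq:ranges} gives $\cR_{\tau+n\sigma}=\cR_\tau$ for all $n$. Thus $\cR_\tau=\cR$ for all $\tau>T_*$. By \eqref{eq:ranges}, $\cR$ is invariant under $S_\theta$. The induced semigroup on the finite-dimensional quotient has the form $e^{tG}$, and \eqref{eq:quot} follows.

To find the spectrum we complexify. Let $s$ be an eigenvalue of $G$. There is a bounded functional $\ell$ on $\cH$, nonzero on $\cH_\theta$, with $\ell(X(t))=e^{st}\ell(X_0)$ for all solutions. If $Y\in H^2(0,L)^2$ and $B_\theta Y=B_\theta AY=0$, then $Y+\int_0^tS_\theta(\sigma)AY\,d\sigma$ is a solution. Differentiating at $t=0$ gives $\ell((A-s)Y)=0$. By linear algebra there are scalars $c_1,c_2$ such that
\begin{align*}
(\ell-c_2B_\theta)(A-s)Y=c_1B_\theta Y\qquad\text{for all }Y\in H^2(0,L)^2 .
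\end{align*}
The functional $\ell-c_2B_\theta$ is nonzero, and $A-s$ maps $H^2(0,L)^2$ onto $\cH$. Hence $c_1\ne0$, so $B_\theta$ vanishes on $\ker(A-s)$ and $s\in\Sigma_\theta$.

Conversely, let $s\in\Sigma_\theta$. Since $A-s$ maps $\cH$ onto $\cL$, we can write $B_\theta=\ell\circ(A-s)$ with a nonzero bounded functional $\ell$ on $\cL$. Every solution satisfies $\frac d{dt}\ell(X)=s\ell(X)$. So $\ell$ vanishes on $\cR$, and by density it is nonzero on $\cH_\theta$. Thus $s$ is an eigenvalue of $G$.
\end{proof}

The second lemma says that any error in the gain which the experiment cannot detect has no effect on the future of the trajectory. It is proved in Section \ref{sec:probe}.

\begin{lemma}\label{lem:span}
Let $\theta\in\cL$, $X_0\in\cH_\theta$, $\nu>0$ and $d=0$. Let $X$ be the solution driven by the probe of $(X_0,\nu)$, and suppose that $f\in\cL$ satisfies $\ip f{X(t)}=0$ on $[0,T_1]$. Then $\ip f{Y(t)}=0$ for all $t\geq0$ and every solution $Y$ of the same plant that agrees with $X$ on $[0,T_1]$. If $\Sigma_\theta=\emptyset$, then $f=0$.
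\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The input on each phase is determined by data available at the start of that phase, so Lemma \ref{lem:wp} gives existence and uniqueness. If $X_0=0$, the input and the state remain zero.

Let $X_0\ne0$. The minimum in \eqref{eq:ls} is zero, so $f=\theta-\hat\theta$ satisfies the hypothesis of Lemma \ref{lem:span}. For any input on $[T_1,T]$, the resulting solution $Y$ of the true plant therefore satisfies $B_{\hat\theta}Y=B_\theta Y+\ip fY=0$. By uniqueness it is also the solution of the estimated model. Hence
\begin{align*}
S_{\hat\theta}(T_2)X(T_1)=S_\theta(T_2)X(T_1),\qquad \Phi_{\hat\theta}(T_2)z=\Phi_\theta(T_2)z\quad\text{for all }z,
\end{align*}
and the input \eqref{eq:steer} equals $-\Phi_\theta(T_2)^\dagger S_\theta(T_2)X(T_1)$. The operators in this expression do not depend on $X_0$. By \eqref{eq:probebd} and \eqref{eq:h1},
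\begin{align}
\sup_{0\le t\le T}\norm{X(t)}_{H^1}\le M_0(\theta)\norm{X_0}_{H^1}.\label{eq:cycle}
\end{align}
Moreover $X(T)$ is orthogonal to $\cR$ in $\cH_\theta$, so $\norm{X(T)}_{H^1}$ equals the quotient norm $\norm{\pi X(T)}$. The same holds in each later cycle. By \eqref{eq:quot},
\begin{align}
\norm{X(jT)}_{H^1}=\norm{e^{jTG}\pi X_0},\qquad j\ge1.\label{eq:opt}
\end{align}

If $\Sigma_\theta=\emptyset$, the quotient is trivial and $f=0$, which gives (i). Since $G$ has spectrum $\Sigma_\theta$, \eqref{eq:cycle} and \eqref{eq:opt} give (ii). Finally, every solution $Y$ starting at $X_0$ satisfies $\norm{Y(t)}_{H^1}\ge\norm{\pi Y(t)}=\norm{e^{tG}\pi X_0}$. If $\gamma_\theta\le0$, the last quantity fails to tend to zero for some $X_0$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iss}]
We consider one cycle and write $\norm d$ for $\norm d_{H^1(0,T)}$. Constants are uniform over $\Theta$. For any solution $Y$ and $f\in\cL$ we have $\frac{d}{dt}\ip fY=\ip f{AY}$, and so
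\begin{align}
\norm{\ip f{Y(\cdot)}}_{H^1}\le C\norm f_{L^2}\sup_t\norm{Y(t)}_{H^1}\label{eq:fy}
\end{align}
on time intervals of length at most $T$.

\emph{Uniform bounds.} A solution $Y$ for a gain $\vartheta'$ is a solution for the gain $\vartheta$ with the added disturbance $\ip{\vartheta'-\vartheta}Y$. By \eqref{eq:h1} and \eqref{eq:fy}, $\Phi_\vartheta(T_2)$ is thus norm continuous in $\vartheta$ as an operator into $\cH$. For $\vartheta\in\Theta$, the operator $(z,r)\mapsto\Phi_\vartheta(T_2)z+rZ$ maps $L^2(0,T_2)\times\R$ onto $\cH$, by Lemma \ref{lem:reach}. By continuity and compactness, these operators have uniformly bounded right inverses. A target in $\cH_\vartheta$ forces $r=0$. Hence $\Phi_\vartheta(T_2)^\dagger$ is bounded on $\cH_\vartheta$ uniformly in $\vartheta\in\Theta$.

Let $\hat X$ be the undisturbed solution of the model $\hat\theta$ on $[T_1,T]$, starting at $\hat X_1$, with input \eqref{eq:steer}. Then $\hat X(T)=0$ and
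\begin{align}
\sup_{[0,T]}\norm X_{H^1}+\sup_{[T_1,T]}\|\hat X\|_{H^1}\le C\big(\norm{X_0}_{H^1}+\norm d\big).\label{eq:crude}
\end{align}
The difference $X-\hat X$ solves the true plant on $[T_1,T]$ with zero input and disturbance $d+\ip{\theta-\hat\theta}{\hat X}$. Its initial value is $Z/B_{\hat\theta}Z$ times $d(T_1)+\ip{\theta-\hat\theta}{X(T_1)}$. Since $\Theta$ is bounded, \eqref{eq:h1}, \eqref{eq:fy} and \eqref{eq:crude} give
\begin{align}
\norm{X(T)}_{H^1}\le C\big(\|\theta-\hat\theta\|_{L^2}\norm{X_0}_{H^1}+\norm d\big).\label{eq:fine}
\end{align}

\emph{Continuity of the estimate.} We claim that for each $\varepsilon>0$ there is $\delta>0$ such that $X_0\ne0$ and $\norm d\le\delta\norm{X_0}_{H^1}$ imply $\|\theta-\hat\theta\|_{L^2}\le\varepsilon$.

Suppose not. The probe is positively homogeneous in $X_0$, and scaling a trajectory does not change the minimizers in \eqref{eq:ls}. So, after passing to a subsequence, there are counterexamples with
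\begin{align*}
\norm{X_0^n}_{H^1}=1,\qquad X_0^n\rightharpoonup X_0\text{ in }\cH,\qquad\norm{d_n}\to0,\qquad\theta_n\to\theta,\qquad\hat\theta_n\to\hat\theta\ne\theta .
\end{align*}
Then $X_0^n\to X_0$ uniformly, and $X_0\in\cH_\theta$. The Fourier transforms in \eqref{eq:m} converge locally uniformly and are bounded in $L^2$, while $W$ vanishes at infinity. Hence the weights $m_n$ converge pointwise and boundedly to the weight of $(X_0,1)$. The Fourier transforms of the probes $z_n$ therefore converge pointwise, and $z_n$ converges weakly in $L^2$ to the probe of $(X_0,1)$. Let $X$ be the undisturbed solution for $\theta$, $X_0$ and this probe. Then $u_n\to u$ uniformly on $[0,T_1]$, and \eqref{eq:l2} gives $X_n\to X$ in $C([0,T_1];\cL)$.

By minimality, $\|B_{\hat\theta_n}X_n\|_{L^2(0,T_1)}\le\norm{d_n}$. Thus $\|\ip{\theta_n-\hat\theta_n}{X_n}\|_{L^2(0,T_1)}\le2\norm{d_n}\to0$, and $\ip{\theta-\hat\theta}{X(t)}=0$ on $[0,T_1]$. Lemma \ref{lem:span} with $\nu=1$ applies even if $X_0=0$. It gives $\hat\theta=\theta$, a contradiction.

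\emph{Iteration.} Use \eqref{eq:fine} and the claim when $\norm d\le\delta\norm{X_0}_{H^1}$, and \eqref{eq:crude} otherwise. For each $\varepsilon>0$ we obtain
\begin{align*}
\norm{X(T)}_{H^1}\le\varepsilon\norm{X_0}_{H^1}+C_\varepsilon\norm d .
\end{align*}
Iterating with $\varepsilon=e^{-\gamma T}$, and using \eqref{eq:crude} within each cycle, gives \eqref{eq:iss}. For $d=0$, letting $\varepsilon\to0$ gives $X(T)=0$, and the state then stays at zero.
\end{proof}

\begin{remark}
At the cost of a further time $T_*$, the single measurement $y(t)=w(0,t)$ suffices. Hold $U$ at its initial value $v_0(L)-k_2w_0(L)$ on $[0,T_*]$. Since $u=U+k_2y(\cdot-h)$, Lemma \ref{lem:wp} applies on successive intervals of length $h$. For $t\ge T_*$, formulas \eqref{eq:repw} and \eqref{eq:repv} express $X(t)$ through past values of $y$ and $U$, without reference to $\theta$. The controller can thus be started at time $T_*$. We do not claim that the resulting time $T+T_*$ is optimal.
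\end{remark}

\section{Existence of an informative probe}\label{sec:probe}

In this section $\theta$, $X_0$, $\nu$ and $X$ are as in Lemma \ref{lem:span}, and $z$ is the probe. We first show that the experiment satisfies only finitely many independent linear relations, even if a short stretch of future input is included. Let $\cN$ be the space of pairs $F=(f,e)\in\cL\times L^2(0,\eta)$ such that
\begin{align}
\ip f{X(t)}+\int_0^\eta e(s)u(t+s)ds=0,\qquad0\le t\le T_1-\eta.\label{eq:N}
\end{align}

\begin{lemma}\label{lem:finite}
There is $\Gamma_0>0$, independent of $\theta$, $X_0$ and $\nu$, such that $\dim\cN<\infty$ whenever $\Gamma\ge\Gamma_0$.
\end{lemma}

\begin{proof}
The numbered constants $C_1,\dots,C_5$ below are positive and depend only on the road parameters, $\eta$ and $\varphi$.

\emph{The weight.} Since $\nu>0$, $m$ is positive. From $1+|\omega'-\sigma|\le(1+|\omega-\sigma|)(1+|\omega-\omega'|)$ we get
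\begin{align}
m(\omega)\le(1+|\omega-\omega'|)^{3/4}\,m(\omega')\qquad\text{for all }\omega,\omega'.\label{eq:temp}
\end{align}
As $|\mathcal Fz|=\frac\Gamma{2\pi}\,\mathcal F\varphi*m$ with $\mathcal F\varphi$ nonnegative and rapidly decreasing, it follows that
\begin{align}
C_1^{-1}\Gamma m\le|\mathcal Fz|\le C_1\Gamma m.\label{eq:zhat}
\end{align}
Let $\psi$ be $\dot y_0$ or $\dot u_0$. Write $\psi=\chi_0\psi$ with a fixed $\chi_0\in C_c^\infty(\R)$ equal to one on $[-T_*,0]$. By the Cauchy-Schwarz inequality,
\begin{align}
|\mathcal F\psi|\le\frac1{2\pi}|\mathcal F\chi_0|*|\mathcal F\psi|\le\frac1{2\pi}\Big(\int_\R\frac{|\mathcal F\chi_0|^2}W\Big)^{1/2}m=:C_2m.\label{eq:data}
\end{align}

Call a compactly supported $r\in L^2(\R)$ \emph{negligible} if $\mathcal Fr/m$ is bounded and tends to zero at infinity. Let $k\in L^2(\R)$ have compact support. By the Riemann-Lebesgue lemma, the convolution of $k$ with $z$, with $\psi$, or with a negligible function is negligible. The truncation $\mathbf 1_{[0,T_*]}(k*\psi)$ is negligible as well, because its Fourier transform is bounded in modulus by
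\begin{align*}
C\int_\R\frac{|\mathcal Fk(\sigma)||\mathcal F\psi(\sigma)|}{1+|\omega-\sigma|}d\sigma\le Cm(\omega)\Big(\int_\R\frac{|\mathcal Fk(\sigma)|^2}{(1+|\omega-\sigma|)^{1/2}}d\sigma\Big)^{1/2},
\end{align*}
and the last integral is bounded and tends to zero as $|\omega|\to\infty$, by dominated convergence.

\emph{The inlet signal.} We have $\dot u=\dot u_0+z$. Write $\dot y=\dot y_0+\dot y_+$ with $\dot y_+$ supported in $[0,\infty)$. Differentiating \eqref{eq:volt} gives
\begin{align*}
\dot y_+=k_1\dot u(\cdot-D)+r_1+g_\theta*\dot y_+,\qquad r_1=\beta_\theta*z+\mathbf 1_{[0,T_*]}\big(\beta_\theta*\dot u_0+g_\theta*\dot y_0\big),
\end{align*}
where every term is supported in $[0,\infty)$. Therefore
\begin{align}
\dot y=\dot y_0+k_1(\dot u_0+z)(\cdot-D)+r\quad\text{on }(-T_*,T_1),\label{eq:ydot}
\end{align}
where $r=r_1+(\mathbf 1_{[0,T_1]}R_\theta)*\big(k_1\dot u(\cdot-D)+r_1\big)$ is negligible. The gain $\theta$ enters \eqref{eq:ydot} only through $r$.

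\emph{The main estimate.} For $F=(f,e)$ put
\begin{align*}
\tilde\beta_F=e(-\cdot)+\beta_f,\qquad\tilde\alpha_F=\alpha_f+\kappa_f,\qquad P_F=\tilde\beta_F+k_1\alpha_f(\cdot-D).
\end{align*}
The three parts of $P_F$ are supported in $[-\eta,0]$, $[0,D]$ and $[D,T_*]$. Hence
\begin{align}
\norm{P_F}_{L^2}^2=\norm e_{L^2}^2+\mu\norm{f_2}_{L^2}^2+k_1^2\lambda\norm{f_1}_{L^2}^2.\label{eq:PF}
\end{align}
Let $F\in\cN$. Differentiate \eqref{eq:N} and use \eqref{eq:pair} and \eqref{eq:ydot}. This gives $P_F*z+Q_1F+Q_2F=0$ on $(0,T_*+4\eta)$, where
\begin{align*}
Q_1F=\tilde\beta_F*\dot u_0+\tilde\alpha_F*\big(\dot y_0+k_1\dot u_0(\cdot-D)\big),\qquad
Q_2F=k_1\kappa_f*z(\cdot-D)+\tilde\alpha_F*r .
\end{align*}
The function $P_F*z$ is supported in $[\eta,T_*+3\eta]$. Fix $\chi\in C_c^\infty(0,T_*+4\eta)$ equal to one on that interval. Then
\begin{align}
P_F*z=-\chi\,(Q_1F+Q_2F)\quad\text{on all of }\R.\label{eq:cut}
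\end{align}

Use the norm $\norm g_m=\norm{\mathcal Fg/m}_{L^2}$. By \eqref{eq:temp} and Young's inequality, $\norm{\chi g}_m\le C_3\norm g_m$ with $C_3=\frac1{2\pi}\int|\mathcal F\chi(\omega)|(1+|\omega|)^{3/4}d\omega$. By \eqref{eq:data}, $\norm{Q_1F}_m\le C_4\norm F$. By \eqref{eq:zhat} and \eqref{eq:PF}, $\norm{P_F*z}_m\ge\Gamma\norm F/C_5$. Set
\begin{align}
\Gamma_0=C_5(1+C_3C_4).\label{eq:gamma0}
\end{align}
For $\Gamma\ge\Gamma_0$, identity \eqref{eq:cut} yields
\begin{align}
\norm F\le C_3\norm{Q_2F}_m,\qquad F\in\cN.\label{eq:semi}
\end{align}

\emph{Compactness.} Suppose that $\cN$ contains an infinite orthonormal sequence $F_n=(f_n,e_n)$. It tends weakly to zero. Since $K$ is bounded, $\kappa_{f_n}\to0$ in $L^2$, so $\norm{\kappa_{f_n}*z(\cdot-D)}_m\to0$ by \eqref{eq:zhat}. The functions $\tilde\alpha_{F_n}$ are supported in $[0,T_*]$ and tend weakly to zero. Their Fourier transforms are thus bounded in $L^2$ and tend to zero locally uniformly. Since $r$ is negligible, $\norm{\tilde\alpha_{F_n}*r}_m\to0$. Hence $\norm{Q_2F_n}_m\to0$, which contradicts \eqref{eq:semi}.
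\end{proof}

The remaining finitely many relations are handled by time invariance.

\begin{proof}[Proof of Lemma \ref{lem:span}]
Let $\mathfrak B$ be the vector space of all solutions on $[0,\infty)$ of the plant $\theta$ with $d=0$, for all initial states and inputs. It is invariant under the shifts $Y\mapsto Y(t+\cdot)$, $t\ge0$. Define linear functionals on $\mathfrak B$, and their spans, by
\begin{align*}
\Lambda_s(Y)=\ip f{Y(s)},\qquad\mathcal E_\sigma=\operatorname{span}\{\Lambda_s:0\le s\le\sigma\}.
\end{align*}
Let $\Lambda\in\mathcal E_\eta$, and let $u_Y$ denote the outlet value of $Y$. By \eqref{eq:l2}, $|\Lambda(Y)|\le C(\norm{Y(0)}_{L^2}+\norm{u_Y}_{L^2(0,\eta)})$. The Riesz theorem provides $(\tilde f,e)\in\cL\times L^2(0,\eta)$ with
\begin{align*}
\Lambda(Y)=\ip{\tilde f}{Y(0)}+\int_0^\eta e(s)u_Y(s)ds\qquad\text{for all }Y\in\mathfrak B.
\end{align*}
By hypothesis, $\Lambda$ vanishes on $X(t+\cdot)$ for $0\le t\le T_1-\eta$. Thus $(\tilde f,e)\in\cN$. So $\mathcal E_\eta$ lies in a linear image of $\cN$, and it is finite-dimensional by Lemma \ref{lem:finite}.

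The spaces $\mathcal E_\sigma$ increase with $\sigma$, so $\mathcal E_{2\sigma}=\mathcal E_\sigma$ for some $\sigma\in(0,\eta/2]$. If $\Lambda_s=\sum_ic_i\Lambda_{s_i}$ with $s_i\in[0,\sigma]$, then shift invariance gives
\begin{align*}
\Lambda_{s+\sigma}=\sum_ic_i\Lambda_{s_i+\sigma}\in\mathcal E_{2\sigma}=\mathcal E_\sigma .
\end{align*}
By induction, $\Lambda_s\in\mathcal E_\sigma$ for every $s\ge0$. If $Y$ agrees with $X$ on $[0,T_1]$, then every element of $\mathcal E_\sigma$ vanishes on $Y$. This proves the first assertion.

If $\Sigma_\theta=\emptyset$, Lemma \ref{lem:reach} shows that every element of $\cH_\theta$ equals $Y(T)$ for some such $Y$. Since $\cH_\theta$ is dense in $\cL$, we get $f=0$.
\end{proof}

\section{Minimality of the settling time}\label{sec:lower}

The effect of the gain near the outlet can stay hidden until almost time $T_*$. A correction made then needs a time $D$ to reach the inlet, and whatever entered the road in the meantime needs a time $h$ to leave. The proof shows that the controller cannot prevent this inflow for all gains at once.

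\begin{proof}[Proof of Theorem \ref{thm:lower}]
Increasing $T$, we may assume $h\le T<2T_*$. Fix an integer $n>D/h$. Since $T-h<T_*+D$, we can choose $\sigma\in(0,D/n)$ and $\delta\in(0,\min\{D,h\})$ such that, with $t_0=D-\delta$ and $t_1=T_*-2\delta$,
\begin{align}
t_1+n\sigma\in I:=(T-h,\ t_1+D).\label{eq:I}
\end{align}
Say that a function \emph{starts at} $t'$ if $t'$ is the minimum of its support. Take $w_0=0$, and a smooth $v_0$ that vanishes on $[0,\mu t_0]$ and is positive on $(\mu t_0,L]$. This state is compatible with every gain $(a,0)$. Suppose that a causal strategy settles by time $T$ for all $a\in\mathcal A$. By \eqref{eq:repw}, all its inlet signals $y$ vanish on $I$.

Choose nonnegative $\psi_1,\psi_2\in C_c^\infty(0,h)$ starting at $h-\delta$ and at $\sigma$, respectively. Let $\Psi_i$ denote convolution with $\psi_i$. For small $|r|$ and $|s|$, the kernel $g_{r,s}=g_{(a_0,0)}+r\psi_1+s\psi_2$ corresponds to a gain in $\mathcal A$. We index the signals of the strategy by $(r,s)$. Since $y_0=0$ and $b=0$, equation \eqref{eq:volt} reads
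\begin{align*}
y_{r,s}=E_{r,s}f_{r,s},\qquad E_{r,s}=(\mathrm{Id}-g_{r,s}*)^{-1},\qquad f_{r,s}=k_1u_{r,s}(\cdot-D).
\end{align*}
These convolution operators are causal and commute with one another. On $[0,D]$ we have $f_{r,s}(t)=k_1v_0(\mu t)$.

We use causality of the strategy twice. First, $w$ vanishes up to time $t_0$ for every gain, so all plants are indistinguishable until then. The inputs agree on $[0,t_0]$, and thus $f_{r,s}=f:=f_{0,0}$ on $[0,t_0+D]$. Second, $\Psi_1y_{0,s}$ vanishes up to time $t_0+h-\delta=t_1$. So the solution for $(0,s)$ satisfies the inlet condition of $(r,s)$ on $[0,t_1]$, and $f_{r,s}=f_{0,s}$ on $[0,t_1+D]$. On the latter interval,
\begin{align*}
y_{r,s}-y_{0,s}=(E_{r,s}-E_{0,s})f_{0,s}=rE_{r,s}E_{0,s}\Psi_1f_{0,s}=rE_{r,s}E_{0,s}\Psi_1f .
\end{align*}
The last equality holds because $\Psi_1f_{0,s}$ on $[0,t_1+D]$ involves $f_{0,s}$ only on $[0,t_0+D]$.

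The left side vanishes on $I$. Divide by $r$ and let $r\to0$. For all small $s$ we obtain
\begin{align*}
0=E_{0,s}^2\Psi_1f=\sum_{k\ge0}(k+1)s^kE_{0,0}^{k+2}\Psi_2^k\Psi_1f\quad\text{on }I.
\end{align*}
The sum is finite on $I$ because $\sigma>0$. Hence $E_{0,0}^{n+2}\Psi_2^n\Psi_1f=0$ on $I$.

On the other hand, $f$ starts at $t_0$ and has one sign on $(t_0,D]$, and $\psi_1,\psi_2\ge0$. So $\Psi_2^n\Psi_1f$ starts at $t_0+(h-\delta)+n\sigma=t_1+n\sigma$. The operator $E_{0,0}$ and its inverse are both causal, so $E_{0,0}$ preserves starting points. Thus $E_{0,0}^{n+2}\Psi_2^n\Psi_1f$ starts at a point of the open interval $I$, by \eqref{eq:I}. This is a contradiction.
\end{proof}

\begin{remark}
For the same initial state, $y$ starts at $t_0$ whatever the input. So settling cannot occur before $t_0+h=T_*-\delta$, even if $a$ is known, and $\delta$ can be taken arbitrarily small. By Lemma \ref{lem:reach}, any time greater than $T_*$ suffices for a known $a$. For the model of \cite{chen}, the infimal settling time is therefore $T_*$ with a known gain and $2T_*$ with an unknown one.
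\end{remark}

\section{Conclusion}

We have designed a ramp metering controller for the linearized ARZ model that needs no information on the app-routing gains. Without disturbances, it exponentially stabilizes every stabilizable plant in $H^1$. It settles in any prescribed time above $2T_*$ when there are no uncontrollable modes, which is always the case for the model of \cite{chen}. The threshold $2T_*$ is sharp. With a known compact set of such plants, the design also tolerates routing disturbances in $H^1$.

Several questions remain open. We do not decide the endpoint $T=2T_*$, nor the optimal time under boundary measurement. The constant in Theorem \ref{thm:iss} comes from a compactness argument and is not explicit. Sensor noise and errors in the road parameters are not treated. Finally, all results concern the linearized model. An extension to the quasilinear ARZ system would call for a probe and estimates at a higher level of regularity, as in \cite{cvkb}.

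\end{document}
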